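# Lower bounds for picker routing heuristics with a limited horizon in large warehouses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how close a simple routing heuristic can come to the optimal picker route. The setting is a single-block warehouse with random storage, in the limit where the number of aisles and the order size grow proportionally. A heuristic has horizon $r$ if it settles each aisle after inspecting at most $r$ further non-empty aisles. Return, midpoint, largest gap and S-shaped routing have horizon $0$. We bound the expected extra distance per aisle of the best horizon-$r$ heuristic from both sides. For deterministic and Poisson order sizes this loss is $e^{-\Theta(r)}$ in a fixed layout and $\Theta(r^{-2})$ in the worst layout. For geometric order sizes with on average $\mu$ items per aisle it is $r^{-\min(2,\,1+2/\mu)+o(1)}$ in the worst layout, and for $\mu\ge2$ in every fixed layout. The bound $r^{-2}$ comes from an expansion of the optimal route length for small ratios $w$ of aisle spacing to aisle length. This expansion has an explicit term of order $w^{4/3}$, which every heuristic with a fixed horizon misses.

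## 1 Introduction

Walking takes up much of the time of a manual order picker. Shortest routes in a single-block warehouse can be computed quickly (Ratliff and Rosenthal, 1983), but many warehouses prefer simple rules (De Koster et al., 2007). Engels et al. (2022a) derived the first two moments of the picking time for four such rules, under random storage and for general order sizes. We ask how far the mean can be reduced by designing better rules, and how much remains out of reach of every simple rule.

The four heuristics share one feature. Once the last aisle with items is known, they settle the aisles from left to right without looking ahead. We therefore measure the complexity of a heuristic by its *horizon* $r$, the number of non-empty aisles it may inspect in advance. Memory and computation are unrestricted. The *loss* of horizon $r$ is the expected distance per aisle by which the best such heuristic exceeds the optimal route.

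We let the number of aisles tend to infinity, with on average $\mu$ items per aisle. The layout is then described by the ratio $w$ of aisle spacing to aisle length. For fixed $\mu$ and $r\to\infty$ we prove the following rates, each as a lower and an upper bound.

| Order size | Loss for fixed $w>0$ | Supremum of the loss over $w$ |
|---|---|---|
| Deterministic or Poisson | $e^{-\Theta(r)}$ | $\Theta(r^{-2})$ |
| Geometric | $r^{-1-2/\mu+o(1)}$, if $\mu\ge2$ | $r^{-\min(2,\,1+2/\mu)+o(1)}$ |

The order size distribution thus decides whether looking ahead pays off exponentially or only polynomially. Geometric order sizes produce every exponent in $(1,2]$.

We also sharpen the classical lower bound that applies to all routes. For deterministic or Poisson order sizes, the limiting optimal length per aisle, measured in aisle lengths, is
$$1-e^{-\mu/2}+(2+\beta)w-\alpha w^{4/3}+O(w^{5/3})\qquad(w\to0),$$
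with explicit $\alpha,\beta>0$ depending on $\mu$. The saving $\alpha w^{4/3}$ requires coordinating decisions over about $w^{-2/3}$ aisles.

Section 2 reviews related work and Section 3 defines the model. Section 4 collects the tools for the results of Section 5. Section 6 gives a numerical illustration and Section 7 concludes. The main text explains the ideas, and the proofs are in the Appendix.

## 2 Literature review

Ratliff and Rosenthal (1983) describe routes as connected multigraphs with even degrees and optimize over these by dynamic programming. We use their description throughout. Revenant et al. (2024) refine the structure of optimal routes.

Hall (1993) approximates the mean length of several heuristic routes. The lower bound that charges each aisle the cheaper of a traversal and a largest gap visit also goes back to that paper. In our setting it equals $1-e^{-\mu/2}+2w$. Exact formulas for particular heuristics are due to Dijkstra and Roodbergen (2017) and Engels et al. (2022a,b). More refined rules have mainly been compared with the optimum by simulation. Examples are the composite heuristic (Petersen, 1997) and the combined heuristic (Roodbergen and De Koster, 2001), which optimizes over all aisles at once.

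Lorenz et al. (2024) study a different restriction on information, in which orders are revealed over time. We know of no earlier bounds in terms of the horizon, and of no earlier determination of the terms $\beta w$ and $\alpha w^{4/3}$.

We reduce routing to an Ising chain with random couplings and a weak random field. For the spin-glass chain, Chen and Ma (1982) found the corresponding exponent by a scaling argument, and Gardner and Derrida (1985) calculated the prefactor; see also Monthus and Garel (2004). The leading term of Proposition 5.4 agrees with theirs. We prove it with an error bound and with dependence between couplings and fields, as our application requires. Our upper bounds follow the partition-and-patch idea of Karp (1977), with cuts placed where patching is almost free.

## 3 The warehouse model

We use the model of Engels et al. (2022a). There are $k$ parallel aisles of length $l$ at spacing $w_a$, joined by a front and a back cross-aisle. The I/O point is the front end of aisle 1. An order has $M$ items with independent uniform locations, and $k^+$ is the last non-empty aisle. Routing affects the picking time only through the distance walked. We take $l$ as the unit of distance and put $w=w_a/l>0$.

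For aisle $i$, let $N_i$ be the number of items and $A_i$ the position of the furthest item. Let $D_i$ be the length of the largest gap, where the gaps at both ends count. An empty aisle has $A_i=0$ and $D_i=1$.

A *route* is a closed walk from the I/O point through all items. We record only how often each part of the warehouse is walked. By Euler's theorem, such a multigraph is a route exactly when it is connected, has even degrees, and contains the I/O point and all items. We may assume that multiplicities are at most 2 and are constant along each cross-aisle segment. This is achieved by deleting pairs of edges locally.

*Link* $i$ consists of the front and back segments between aisles $i$ and $i+1$. Its multiplicities $(x_i,y_i)$ have an even sum. We call the link *odd* if it equals $(1,1)$ and *even* otherwise. The non-existent links $0$ and $k$ count as even. Since degrees are even, each aisle is either traversed exactly once or has even multiplicity throughout. The parity of the links changes precisely at the aisles that are traversed once.

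### 3.1 Routing heuristics

The *window* of aisle $i$ consists of all aisles from 1 up to the $r$-th non-empty aisle after $i$. For $r=0$ it ends at $i$. If fewer than $r$ non-empty aisles follow, it is the whole warehouse.

**Definition.** A heuristic assigns a route to every order. It has *horizon* $r$ if, for every $i$, the multiplicities in aisle $i$ and link $i$ are measurable functions of $M$, $k^+$ and the item locations in the window of $i$.

These functions may depend on $i$ and on all model parameters. Return, midpoint, largest gap and S-shaped routing have horizon 0, and $r=\infty$ allows optimal routing. Randomizing between heuristics of horizon $r$ cannot lower the best mean.

Let $\mathcal L_r(k)$ be the infimum of the expected route length over heuristics of horizon $r$. Throughout we assume that, as $k\to\infty$,
$$M/k\to\Lambda\ \text{ in distribution},\qquad \mathbb P(0<\Lambda<\infty)=1.\tag{1}$$
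If $\mathbb E[M]\sim\mu k$, then deterministic and (shifted) Poisson order sizes give $\Lambda=\mu$. Negative binomial order sizes with $n$ successes give a gamma distribution with shape $n$ and rate $n/\mu$. The geometric case is $n=1$.

## 4 Preliminaries

The statements of this section are proved in Appendix A. A route is called *spanning* if it contains the front ends of aisles 1 and $k$.

### 4.1 Aisle types and excess

Apart from null events, every aisle has one of five types:

- $\mathsf O$: it is empty;
- $\mathsf F$: it is non-empty, with all items in the front half;
- $\mathsf B$: it is non-empty, with all items in the back half;
- $\mathsf G$: both halves contain items and $D_i>1/2$;
- $\mathsf T$: $D_i<1/2$, so that both halves contain items.

A traversal costs 1 and a largest gap visit costs $2(1-D_i)$. Their minimum and their absolute difference are
$$c_i=\min\{1,2(1-D_i)\},\qquad J_i=|2D_i-1|.$$
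The *excess* of aisle $i$ is the distance walked in it minus $c_i$. The excess of link $i$ is $w(x_i+y_i-2)$. Hence
$$\text{route length}=\sum_{i=1}^kc_i+2w(k-1)+\text{total excess}.\tag{2}$$
A $\mathsf T$-aisle is *regular* if it is traversed once. Any other aisle is regular if part of its largest gap is not walked.

**Lemma 4.1.** *In a spanning route all excesses are non-negative, and an irregular aisle $i$ has excess at least $J_i$.*

### 4.2 Cutting and joining routes

Take a closed walk that touches aisles $i<j$ and visits all items strictly between them. Its restriction to the links $i,\dots,j-1$ and the aisles $i+1,\dots,j-1$ is a *piece* between $i$ and $j$. The possible pieces depend only on the items in between.

**Lemma 4.2.** *Take a spanning route and aisles $i_0<\dots<i_n$. Replace the part between each $i_{t-1}$ and $i_t$ by an arbitrary piece. Traverse each aisle $i_t$ once if its two links differ in parity, and twice otherwise. The result is a spanning route.*

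With $i_0=1$ and $i_n=k$, this builds a route from pieces alone.

A *joint* consists of three successive non-empty aisles $i^-<i<i^+$ and everything between them. Its *price* is
$$\delta=(1-c_{i^-})+\big(\max\{1,2A_i\}-c_i\big)+(1-c_{i^+})\le4.$$
If $i^-$ and $i^+$ have type $\mathsf T$ and $A_i\le1/2$, then $\delta=1-2A_i$.

**Lemma 4.3.** *Whatever the parities of the two links just outside a joint, there is a piece between $i^-$ and $i^+$ for which Lemma 4.2 traverses both these aisles once and gives the joint excess at most $\delta$.*

A *stretch* is a possibly empty string of consecutive aisles, none of type $\mathsf T$, between two bounding aisles. A stretch of $S$ aisles has $S+1$ links. Let $R$ be the length of its longest run of aisles with types all in $\{\mathsf O,\mathsf F\}$ or all in $\{\mathsf O,\mathsf B\}$. Put
$$Y=S-R.$$

**Lemma 4.4.** *If, in a spanning route, the aisles of a stretch are regular and its links are even, then these links have total excess at least $2wY$. Across any stretch there is a piece with even links and excess $2wY$, and a piece with odd links and excess $0$.*

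### 4.3 The Poisson model

In the *Poisson model* the aisles carry independent Poisson processes of rate $\lambda>0$. Here heuristics must produce spanning routes and are not told $M$ or $k^+$. Let $\ell_r(k)$ be the infimum of their expected length. Joining two routes by a link $(2,0)$ shows that $\ell_r(k)+2w$ is subadditive in $k$. We can therefore define
$$\gamma_r(\lambda,w)=\lim_{k\to\infty}\frac{\ell_r(k)}k,\qquad \Delta_r(\lambda,w)=\gamma_r(\lambda,w)-\gamma_\infty(\lambda,w)\ge0.$$

**Lemma 4.5.** *Under (1), $\mathcal L_r(k)/k\to\mathbb E[\gamma_r(\Lambda,w)]$ for every $0\le r\le\infty$. In particular, the loss of horizon $r$ is*
$$\bar\Delta_r(w):=\lim_{k\to\infty}\frac{\mathcal L_r(k)-\mathcal L_\infty(k)}k=\mathbb E[\Delta_r(\Lambda,w)].$$

We use the abbreviations
$$p=1-\Big(1+\frac\lambda2\Big)e^{-\lambda/2},\qquad \rho=\lambda\Big(2+\frac\lambda2\Big)e^{-\lambda/2}-\lambda e^{-\lambda},\qquad u=e^{-\lambda/2}-e^{-\lambda}.$$
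As random variables, $S$, $R$ and $Y$ refer to the stretch between two successive $\mathsf T$-aisles.

**Lemma 4.6.** *In the Poisson model an aisle has type $\mathsf T$ with probability $p$, and*
$$\mathbb E[c_i]=1-e^{-\lambda/2},\qquad \mathbb P(J_i\le y)=\rho y+O(y^2).$$
*Let $b_t(n)$ be the probability that $n$ independent trials with success probability $e^{-\lambda/2}$ contain no run of $t$ successes. With $U_t(z)=\sum_{n\ge0}b_t(n)^2z^n$, we have*
$$\mathbb E\big[z^S\mathbf 1\{R<t\}\big]=\frac{pU_t(z)}{1+pzU_t(z)},\qquad t\ge1,\ 0\le z\le1.\tag{3}$$

Formula (3) determines the moments of $Y$. Its mean and variance are positive, since both $Y=0$ and $Y=1$ have positive probability.

## 5 Results

The statements of this section are proved in Appendix B. Constants, including those in $O$-terms, may depend on $\lambda$. They do not depend on $r$, and they depend on $w$ only where this is stated.

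### 5.1 Optimal routing

Let $\mathrm{Ai}$ be the Airy function, and put
$$\kappa=-\frac{\mathrm{Ai}'(0)}{\mathrm{Ai}(0)}=\frac{3^{1/3}\,\Gamma(2/3)}{\Gamma(1/3)}\approx0.729.$$

**Theorem 5.1 (Optimal routing).** *For fixed $\lambda>0$ and $w\to0$,*
$$\gamma_\infty(\lambda,w)=1-e^{-\lambda/2}+(2+\beta)w-\alpha w^{4/3}+O(w^{5/3}),$$
*where*
$$\beta=p\,\mathbb E[Y],\qquad \alpha=\kappa\Big(\frac\rho2\Big)^{1/3}\big(p\operatorname{Var}(Y)\big)^{2/3}.$$

If exactly the $\mathsf T$-aisles are traversed, every second stretch is even, which costs $\beta w$ per aisle. Treating aisle $i$ the other way costs $J_i$ and exchanges all later even and odd stretches. Over $n$ aisles such an exchange can save order $w\sqrt n$, while the smallest $J_i$ has order $1/n$. These balance at $n\approx w^{-2/3}$, which suggests a saving of order $w^{4/3}$ per aisle.

To make this precise, divide an infinite sequence of aisles $2,3,\dots$ into *cycles*. A cycle consists of a stretch, a $\mathsf T$-aisle, a second stretch and a second $\mathsf T$-aisle. It includes the link to the left of each of its aisles. The cycles are i.i.d.

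For cycle $j$, let $L_j$ be its number of aisles and $K_j$ the smallest $J_i$ in it. Let $Y_j,Y_j'$ be the values of $Y$ for its two stretches. Put
$$\xi_j=Y_j-Y_j',\qquad K_j^\pm=\max\{K_j\pm2wL_j,\,0\}.$$
Then $L_j$ has finite moments of all orders, $\mathbb E[L_j]=2/p$, $|\xi_j|\le L_j$ and $\mathbb E[\xi_j]=0$. Write $\sigma^2=\mathbb E[\xi_j^2]=2\operatorname{Var}(Y)$ and $\nu=2\rho/p$.

A route defines *spins*: $s_j=1$ if the link after cycle $j$ is even, and $s_j=-1$ otherwise. The spin $s_0$ refers to link 1. Define
$$B_n=w\sum_{j=1}^n(Y_j+Y_j'),\qquad H_n^\pm(s)=\sum_{j=1}^n\Big(w\xi_js_{j-1}+K_j^\pm\mathbf 1\{s_j\ne s_{j-1}\}\Big).$$

**Proposition 5.2.**

*(a) In any spanning route of a warehouse containing the first $n$ cycles, these cycles have excess at least $B_n+H_n^-(s)-\sum_{j\le n}(2wL_j-K_j)_+$.*

*(b) For every $s\in\{-1,1\}^{n+1}$, the warehouse formed by aisle 1 and the first $n$ cycles has a spanning route with excess at most $B_n+H_n^+(s)+4$.*

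Only the following properties of the couplings matter.

**Lemma 5.3.** *Uniformly in $y\ge0$ and $0<w\le1$,*
$$\mathbb P(K_j^\pm\le y)=\nu y+O(y^2+w),\tag{4}$$
$$\mathbb E\big[L_j\mathbf 1\{K_j^\pm\le y\}\big]=O(y+w),\tag{5}$$
$$\mathbb E\big[(y+2wL_j-K_j)_+\big]=O(y^2+w^2).\tag{6}$$

We minimize $H_n^\pm$ by dynamic programming. After adding an integral of the Airy function to the running minimum, its drift becomes almost independent of the state. This gives:

**Proposition 5.4.** *For both signs, uniformly in $n$ and $0<w\le1$,*
$$\mathbb E\Big[\min_sH_n^\pm(s)\Big]=-n\kappa(\nu/2)^{1/3}(\sigma w)^{4/3}+O\big(nw^{5/3}+w^{2/3}\big).$$

### 5.2 A lower bound for all heuristics

**Theorem 5.5 (Limited horizon).** *For every $\lambda>0$ there is a constant $C$ such that, for all $0\le r<\infty$ and $0<w\le1$,*
$$\gamma_r(\lambda,w)\ge1-e^{-\lambda/2}+(2+\beta)w-C(r+1)w^2.\tag{7}$$
*Consequently, for every limit law in (1) there is $c>0$ such that*
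$$\sup_{w>0}\bar\Delta_r(w)\ge\frac c{(r+1)^2}\qquad\text{for all }0\le r<\infty.\tag{8}$$

A heuristic that changes a spin gains nothing on average from the stretches beyond its window. The visible gain has order $w\sqrt r$, and it exceeds the cost of the change with probability $O(w\sqrt r)$. This explains (7). Comparison with Theorem 5.1 at $w$ of order $r^{-3/2}$ gives (8).

### 5.3 Deterministic and Poisson order sizes

**Theorem 5.6 (Concentrated order sizes).** *Suppose that $\Lambda$ in (1) is a constant $\lambda$. There are positive constants $c,C$ such that, for all $0\le r<\infty$,*
$$\frac c{(r+1)^2}\le\sup_{w>0}\bar\Delta_r(w)\le\frac C{(r+1)^2}.$$
*For each $w>0$ there are positive constants $c',C'$, depending on $\lambda$ and $w$, such that*
$$e^{-C'(r+1)}\le\bar\Delta_r(w)\le C'e^{-c'r}.$$

For the first upper bound we cut the warehouse at the cheapest joint in each group of about $r/2$ non-empty aisles, and optimize between the cuts. A cut costs $O(1/r)$ on average, whatever the value of $w$.

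**Proposition 5.7.** *There is an absolute constant $C_0$ such that, for all $\lambda,w>0$ and $0\le r<\infty$,*
$$\Delta_r(\lambda,w)\le\min\Big\{u,\ \frac{C_0}{u(r+1)^2}\Big\}\le\frac{\sqrt{C_0}}{r+1}.$$

**Remark.** Fix $\lambda$ and let $w\to0$. If $rw^{2/3}\to0$, then Theorem 5.1 and (7) give $\Delta_r\ge(\alpha-o(1))w^{4/3}$. If $rw^{2/3}\to\infty$, then Proposition 5.7 gives $\Delta_r=o(w^{4/3})$.

For a fixed layout we use patterns in which a parity must be chosen before its consequences are visible. Let $0<d\le\min\{1/4,2w\}$. Call aisle $i$

- *firm* if $2D_i\le1-d$;
- *free* if $1-d/4\le2A_i\le1$;
- *split* if it has type $\mathsf G$ and $2D_i\ge1+d$.

A *trap* is a string of consecutive aisles of the form
$$\text{firm},\ \text{free},\ \underbrace{\text{firm},\dots,\text{firm}}_{\text{at least one}},\ \text{split},\ \underbrace{\text{firm},\dots,\text{firm}}_{\text{at least one}},\ \text{free},\ \text{firm},$$
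together with the links between them.

**Lemma 5.8.** *Any spanning route can be changed inside a trap so that the trap has excess at most $d/2$. The trap has excess at least $d$ if the link before its split aisle is even, or if one of its firm aisles is not traversed exactly once.*

**Proposition 5.9.** *Fix $w>0$.*

*(a) For each $\lambda>0$ there are $c',C'>0$, depending on $\lambda$ and $w$, with $e^{-C'(r+1)}\le\Delta_r(\lambda,w)\le C'e^{-c'r}$ for all $0\le r<\infty$.*

*(b) There are an absolute constant $c_0>0$ and a threshold $\lambda_0(w)$ such that*
$$\Delta_r(\lambda,w)\ge c_0\lambda^{-2}e^{-\lambda/2}\qquad\text{whenever }\lambda\ge\lambda_0(w)\text{ and }r\le e^{\lambda/2}/\lambda.$$

### 5.4 Geometric and negative binomial order sizes

**Theorem 5.10 (Exponential tails).** *Suppose that $\Lambda$ in (1) satisfies $\mathbb P(\Lambda\le x)=O(x)$ as $x\to0$, and $\mathbb P(\Lambda>x)=e^{-\theta x+o(x)}$ as $x\to\infty$, with $0<\theta<\infty$. Then, as $r\to\infty$,*
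$$\sup_{w>0}\bar\Delta_r(w)=r^{-\min(2,\,1+2\theta)+o(1)}.$$
*For every fixed $w>0$ we have $\bar\Delta_r(w)\ge r^{-1-2\theta+o(1)}$, with equality if $\theta\le1/2$.*

The theorem covers geometric order sizes, with $\theta=1/\mu$, and negative binomial order sizes with $n$ successes, with $\theta=n/\mu$.

The exponent $1+2\theta$ comes from orders with about $2\log r$ items per aisle. In these orders the aisles that are better not traversed lie about $r$ apart, at the edge of the horizon. Such orders have probability about $r^{-2\theta}$ and lose about $1/r$ per aisle.

## 6 Numerical results

For $\lambda=4$ we have $p\approx0.594$ and $\rho\approx2.09$. Formula (3) gives $\mathbb E[Y]\approx0.327$ and $\operatorname{Var}(Y)\approx0.51$. The table lists the limiting length per aisle without the common term $2w$, with rounded coefficients.

| Routing | Length per aisle, minus $2w$ |
|---|---|
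| Return | $1.509$ |
| Midpoint | $1.135$ |
| Largest gap | $1.016$ |
| S-shaped | $0.982$ |
| Any heuristic of horizon $r$ | at least $0.865+0.194\,w-O((r+1)w^2)$ |
| Optimal | $0.865+0.194\,w-0.33\,w^{4/3}+O(w^{5/3})$ |
| Hall's bound | $0.865$ |

The fractional power is not negligible next to $\beta w$. At $w=0.01$, the term $\alpha w^{4/3}$ is more than a third of it.

One of the queueing examples of Engels et al. (2022a) has $6.4$ items per aisle. In a large warehouse with this density, the worst-layout loss decays with exponent $21/16\approx1.31$ for geometric order sizes. The exponent is 2 for deterministic and Poisson order sizes, and for negative binomial order sizes with seven successes. These are limiting statements, and they do not estimate the loss in the five-aisle warehouse of that example.

## 7 Conclusion

In a large single-block warehouse with random storage and proportionally large orders, no heuristic with a fixed horizon is asymptotically optimal. Under (1), the worst-layout loss always lies between constant multiples of $r^{-2}$ and $r^{-1}$. Geometric order sizes show that neither exponent can be improved in general. Both lower-bound constructions rest on parity: traversing one more aisle changes which later aisles can be served cheaply from both ends.

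We have not optimized the constants in the bounds on the loss. The exact rate in a fixed layout for geometric order sizes with $\mu<2$ remains open, as do the corresponding questions for class-based storage and for several blocks.

## Appendix A. Proofs for Section 4

### A.1 Section 4.1: Aisle types and excess

**Proof of Lemma 4.1.** A spanning route crosses each link at least twice, so link excesses are non-negative.

An aisle that is traversed once contributes length 1. In any other aisle, connectivity implies that the unwalked part is at most one interval, which contains no item. The rest is walked twice, so the length is at least $2(1-D_i)$. Hence aisle excesses are non-negative, and an irregular $\mathsf T$-aisle has excess at least $1-2D_i=J_i$.

An irregular aisle of another type is traversed once or has its largest gap walked twice. Its length is thus at least $\min\{1,2D_i\}=1=c_i+J_i$. ∎

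### A.2 Section 4.2: Cutting and joining routes

**Proof of Lemma 4.2.** The two multiplicities of a link have equal parity, so both ends of each aisle $i_t$ receive even degree. All other degrees are inherited from closed walks, and all items are covered.

Each component of a piece contains an end of a bounding aisle, because the walk it came from is connected. Some component contains ends of both, because that walk passes from one to the other. The aisles $i_t$ are walked completely, so they and the pieces form one connected graph. Each component of the retained outer parts likewise meets aisle $i_0$ or $i_n$. The front ends of aisles 1 and $k$ are still on the route. ∎

**Proof of Lemma 4.3.** Give the links between $i^-$ and $i$ the parity opposite to that of the outer left link. Give the links between $i$ and $i^+$ the parity opposite to that of the outer right link. Use $(1,1)$ for odd links and $(2,0)$ for even links, and do not enter empty aisles.

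Traverse aisle $i$ once if its two links differ in parity. Otherwise serve it from the front, at cost $2A_i$. Degrees are even and the front cross-aisle connects $i^-$, $i$ and $i^+$, so this is a piece. Its links have no excess, and $i^-$ and $i^+$ are traversed once. ∎

**Proof of Lemma 4.4.** No aisle of the stretch connects the two cross-aisles. Hence one cross-aisle, say the front one, is used on all $S+1$ links. If the back one is too, the excess is $2w(S+1)$.

Otherwise let $i\le j$ be the first and last links whose back segment is unused. The back ends of aisles $i+1,\dots,j$ cannot be connected to the I/O point. These aisles therefore have no items behind their largest gap, so their types are $\mathsf O$ or $\mathsf F$. It follows that $j-i\le R$. The $S-(j-i)\ge Y$ links outside $i,\dots,j$ equal $(2,2)$, which proves the bound.

For the constructions, serve each aisle by omitting its largest gap. The odd piece uses $(1,1)$ on all links. The even piece uses $(2,2)$, except on the $R+1$ links along a longest run, where it omits the cross-aisle that this run does not need. If $R=0$, it omits the back segment of any one link. ∎

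### A.3 Section 4.3: The Poisson model

**Proof of Lemma 4.5.** Heuristics know $M$, so they can be optimized separately for each of its values. The length per aisle is at most $2+4w$. By Skorokhod's representation and bounded convergence, it suffices to treat deterministic $M$ with $M/k\to\lambda\in(0,\infty)$. Divide the aisles into blocks of fixed size $b$.

*Upper bound.* Apply a nearly optimal heuristic of the Poisson model in each block. Traverse leftover aisles twice, and join everything by links $(2,0)$. This has horizon $r$. The items of a block converge in total variation to the Poisson model, so
$$\limsup_{k\to\infty}\mathcal L_r(k)/k\le(\ell_r(b)+2w)/b.$$
Now let $b\to\infty$.

*Lower bound.* Fix $\varepsilon>0$ and a heuristic, and consider the block that follows an aisle $i\le(1-\varepsilon)k$. Condition on $k^+$, on $N_{k^+}$ and on the items in aisles $1,\dots,i$. The variables $k-k^+$ and $N_{k^+}$ are tight, so $k^+>i+2b$ with probability $1-o(1)$.

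The remaining $m'$ items are independent and uniform in aisles $i+1,\dots,k^+-1$. Moreover $m'/(k^+-1-i)\to\lambda$ in probability, uniformly in $i$. The conditional law of the next two blocks therefore differs from the Poisson model by $o(1)$ in expected total variation. We replace it by that model, which changes the expected length in the block by $o(1)$, uniformly over heuristics.

Take the piece between the first and last aisle of the block and close it by Lemma 4.2. This adds at most 4 and gives a spanning route of the block. After the replacement, a window may show more items than $M$ permits, which has probability $o(1)$. In that case we close the route at the current aisle and continue with links $(2,0)$ and double traversals.

For $r=\infty$, the expected length in the block is thus at least $\ell_\infty(b)-4-o(1)$. For finite $r$, condition also on the second block. If it has at least $r$ non-empty aisles, the construction is a horizon-$r$ heuristic for the Poisson model on the first block. This event has a probability $\pi_b$ that tends to 1 as $b\to\infty$. The expected length in the block is then at least $\pi_b(\ell_r(b)-4)-o(1)$.

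Sum over the blocks, and let $k\to\infty$, $\varepsilon\to0$ and $b\to\infty$ in this order. ∎

**Proof of Lemma 4.6.** For $0<x<1$, the expected number of gaps longer than $x$ is
$$\mathbb E\big[(N_i+1)(1-x)^{N_i}\big]=(1+\lambda(1-x))e^{-\lambda x}.\tag{9}$$
This bounds $\mathbb P(D_i>x)$ from above, with equality for $x\ge1/2$. Taking $x=1/2$ gives $p$. Since $c_i=1-2(D_i-1/2)_+$, integration over $[1/2,1]$ gives $\mathbb E[c_i]$.

At most two gaps exceed $1/3$. For $n\ge1$ and $1/3<x<1$, inclusion–exclusion therefore gives
$$\mathbb P(D_i>x\mid N_i=n)=(n+1)(1-x)^n-\tbinom{n+1}2(1-2x)_+^n.$$
Hence, for $y<1/3$,
$$\mathbb P(J_i\le y\mid N_i=n)=(n+1)2^{-n}\big[(1+y)^n-(1-y)^n\big]-\tbinom{n+1}2y^n.$$
Empty aisles have $J_i=1$. The Poisson average is an entire function of $y$ that vanishes at 0. Its linear coefficient is $\mathbb E[N_i(N_i+1)2^{1-N_i}]-\mathbb P(N_i=1)=\rho$.

Finally, half-aisles are empty independently with probability $e^{-\lambda/2}$. So $U_t$ is the generating function, weighted by probability, of strings of aisles with no $t$ consecutive empty front halves and no $t$ consecutive empty back halves. Let $\tilde U_t$ be the same function for strings without $\mathsf T$-aisles. A $\mathsf T$-aisle interrupts both kinds of run, so splitting at the first one gives $U_t=\tilde U_t+\tilde U_t\,pz\,U_t$. The left side of (3) equals $p\tilde U_t(z)$. ∎

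## Appendix B. Proofs for Section 5

### B.1 Section 5.1: Optimal routing

**Proof of Proposition 5.2.** Put $h_j=w(Y_j+Y_j')+w\xi_js_{j-1}$. This equals $2wY_j$ if $s_{j-1}=1$ and $2wY_j'$ otherwise, so $0\le h_j\le2wL_j$.

(a) Suppose all aisles of cycle $j$ are regular. Then $s_j=s_{j-1}$, and exactly one of its two stretches is even. This is the first stretch precisely when $s_{j-1}=1$. By Lemma 4.4 the excess is at least $h_j$.

If some aisle is irregular, then by Lemma 4.1 the excess is at least
$$K_j\ge h_j+K_j-2wL_j=h_j+K_j^--(2wL_j-K_j)_+.$$
In both cases it is at least $h_j+K_j^-\mathbf 1\{s_j\ne s_{j-1}\}-(2wL_j-K_j)_+$. Sum over $j$.

(b) Start with the set of $\mathsf T$-aisles. Call cycle $j$ *changed* if $s_j\ne s_{j-1}$. In each changed cycle, reverse the membership of the aisle attaining $K_j$. Traverse the aisles of the resulting set once, and serve all others by omitting their largest gap. Starting from $s_0$, this produces link parities with spins $s$.

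In the even stretch of each unchanged cycle, use the even piece of Lemma 4.4. Use $(2,2)$ on all other even links. Treat the first and last aisle of the warehouse as in Lemma 4.2, which adds excess at most 4.

Each stretch of an unchanged cycle ends at a traversed aisle, so at most one lies between two successive traversed aisles. Between these aisles we therefore omit at most one interval of one cross-aisle, and no item is served from its interior. Each such part is thus a piece, and Lemma 4.2 gives a spanning route.

An unchanged cycle has excess $h_j$. A changed cycle has excess at most $K_j+2wL_j\le h_j+K_j^+$. ∎

**Proof of Lemma 5.3.** Given $N_i=n\ge1$, each of the $n+1$ gaps has density at most $n$. Thus $J_i$ has a bounded density conditionally on each type other than $\mathsf O$.

Given the types in a cycle, its variables $J_i$ are independent, and their minimum is attained at a non-empty aisle. Hence $K_j$ has conditional density at most $CL_j$. As $L_j$ has finite moments, this gives (5), (6) and
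$$|\mathbb P(K_j^\pm\le y)-\mathbb P(K_j\le y)|=O(w).$$

For $y<1/3$, the expected number of pairs of aisles in the cycle that both have $J_i\le y$ is $O(y^2)$. Bonferroni's inequalities, Wald's identity and Lemma 4.6 give
$$\mathbb P(K_j\le y)=\mathbb E[L_j]\,\mathbb P(J_i\le y)+O(y^2)=\nu y+O(y^2).$$
For $y\ge1/3$ the estimate is trivial. This proves (4). ∎

**Proof of Proposition 5.4.** Fix a sign and write $\tilde K_j=K_j^\pm$. Let $V_j(s)$ be the minimum of $H_j^\pm$ subject to $s_j=s$. Then $V_0=0$ and
$$V_j(s)=\min_{s'=\pm1}\big\{V_{j-1}(s')+w\xi_js'+\tilde K_j\mathbf 1\{s\ne s'\}\big\}.$$
Put $Z_j=V_j(1)-V_j(-1)$ and
$$a=(2w^2\sigma^2/\nu)^{1/3},\qquad f(y)=\mathrm{Ai}(y/a)/\mathrm{Ai}(0)\quad(y\ge0).$$
On $[0,\infty)$ the Airy function is positive and decreasing, decays faster than exponentially, and satisfies $\mathrm{Ai}''(x)=x\,\mathrm{Ai}(x)$. Hence
$$f(0)=1,\qquad f'(0)=-\kappa/a,\qquad a^3f''(y)=yf(y).$$
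Define $\phi(z)=\frac12\int_0^{|z|}(f(y)-1)\,dy$ and
$$\Psi_j=\min_sV_j(s)+\frac12\int_0^{|Z_j|}f(y)\,dy=\frac{V_j(1)+V_j(-1)}2+\phi(Z_j).\tag{10}$$
Because $f(0)=1$, the function $\phi$ is twice continuously differentiable. Its second derivative $f'(|z|)/2$ has Lipschitz constant $O(a^{-2})$.

Condition on the first $j-1$ cycles and write $z=Z_{j-1}$. We split the update into two steps. All error terms below are uniform in $z$.

*Adding the field.* Adding $w\xi_js'$ preserves the average of the two values and replaces $z$ by $z'=z+2w\xi_j$. By Taylor's theorem and the second form in (10), the expected change of $\Psi$ is
$$w^2\sigma^2f'(|z|)+O(w^3a^{-2}).\tag{11}$$

*Allowing a spin change.* Minimizing over $s'$ preserves the smaller value and replaces $|z'|$ by $\min\{|z'|,\tilde K_j\}$. By the first form in (10), $\Psi$ changes by
$$-\frac12\int_0^{|z'|}\mathbf 1\{\tilde K_j\le y\}f(y)\,dy.$$
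Since $f$ decreases, replacing $|z'|$ by $|z|$ causes an error of at most $wL_jf(\tilde K_j)$. By (5), the expectation of this bound is
$$w\int_0^\infty\mathbb E\big[L_j\mathbf 1\{\tilde K_j\le y\}\big](-f'(y))\,dy=O(wa+w^2).$$
By (4), the expected change after the replacement is
$$-\frac\nu2\int_0^{|z|}yf(y)\,dy+O(a^3+wa)=-\frac{\nu a^3}2\big(f'(|z|)-f'(0)\big)+O(a^3+wa).\tag{12}$$

As $\nu a^3/2=w^2\sigma^2$, the terms with $f'(|z|)$ in (11) and (12) cancel. Since $a$ has order $w^{2/3}$, we obtain
$$\mathbb E[\Psi_j-\Psi_{j-1}]=-\frac{\kappa w^2\sigma^2}a+O(w^{5/3})=-\kappa(\nu/2)^{1/3}(\sigma w)^{4/3}+O(w^{5/3}).$$
Sum over $j$, and use $\Psi_0=0$ and $\Psi_n-\min_sV_n(s)=O(a)$. ∎

**Proof of Theorem 5.1.** Take $n=\lfloor pk/2\rfloor$, so that $\mathbb E|L_1+\dots+L_n-k|=O(\sqrt k)$. A spanning route can be extended by links $(2,0)$ and double traversals, adding excess at most 2 per aisle. By Lemma 4.2 it can be restricted to fewer aisles, adding excess at most 4. Passing between $k$ aisles and $n$ cycles therefore changes the expected minimal excess by $o(k)$.

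By Propositions 5.2 and 5.4, and by (6) with $y=0$, the limiting minimal excess per aisle is
$$\frac p2\Big(2w\,\mathbb E[Y]-\kappa(\nu/2)^{1/3}(\sigma w)^{4/3}\Big)+O(w^{5/3})=\beta w-\alpha w^{4/3}+O(w^{5/3}).$$
Now apply (2) and Lemma 4.6. ∎

### B.2 Section 5.2: A lower bound for all heuristics

**Proof of Theorem 5.5.** Take a horizon-$r$ heuristic in the Poisson model and put $n=\lfloor pk/2\rfloor$. Extend its route as in the previous proof, so that it covers $n$ cycles. Every cycle contains non-empty aisles, so $s_t$ is determined by aisle 1 and the cycles $1,\dots,t+r$.

Put $s_t=s_0$ for $t<0$, and $W_t=\sum_{j=t+1}^{\min(t+r,n)}\xi_j$. Telescoping gives
$$\sum_{j=1}^n\xi_js_{j-1}=\sum_{j=1}^n\xi_js_{j-1-r}+\sum_{t=1}^n(s_t-s_{t-1})W_t.$$
Therefore
$$H_n^-(s)\ge w\sum_{j=1}^n\xi_js_{j-1-r}-\sum_{t=1}^n\big(2w|W_t|+2wL_t-K_t\big)_+.$$
For $j>r$, the spin $s_{j-1-r}$ is independent of $\xi_j$. The expectation of the first sum thus stays bounded as $n\to\infty$.

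The variable $W_t$ is independent of cycle $t$, and $\mathbb E[W_t^2]\le r\sigma^2$. By (6), each term of the second sum has expectation $O((r+1)w^2)$. Proposition 5.2(a), (6) and (2) now give (7).

For (8), fix $\tau>0$ and take $w=\tau r^{-3/2}$. Theorem 5.1 and (7) give
$$g_\tau(\lambda):=\liminf_{r\to\infty}r^2\Delta_r(\lambda,\tau r^{-3/2})\ge\alpha(\lambda)\tau^{4/3}-C(\lambda)\tau^2.$$
For each $\lambda$ this is positive for all small $\tau$. Hence $\mathbb P(g_\tau(\Lambda)>0)>0$ for some $\tau\in\{1,1/2,1/3,\dots\}$. Since $\Delta_r\ge0$, Fatou's lemma and Lemma 4.5 yield (8) for large $r$. The finitely many remaining values of $r$ have positive loss by Proposition 5.9(a), whose proof below does not use this theorem. ∎

### B.3 Section 5.3: Deterministic and Poisson order sizes

Both upper bounds use the following *cutting scheme*. Divide the non-empty aisles into successive groups of size $m$. In each complete group choose a cut, either a joint or a single aisle, using only that group. Use a shortest piece between successive cuts, and between the outer cuts and aisles 1 and $k$. Join the pieces by Lemmas 4.2 and 4.3.

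This scheme has horizon $2m-1$. Indeed, consider an aisle at or after the start of cut $t$ and before cut $t+1$. Its treatment and that of its link are determined by the warehouse up to the end of group $t+1$. At most $2m-1$ non-empty aisles of that part come after it. If group $t+1$ is incomplete, the window is the whole warehouse. Aisles before the first cut need only the first group.

**Proof of Proposition 5.7.** Let $q=1-e^{-\lambda}$. Traverse every non-empty aisle once, use links $(1,1)$ and $(2,0)$, and close the route at aisle $k$. This has horizon 0 and limiting excess $q-\mathbb E[c_i]=u$ per aisle. Hence $\Delta_r\le u\le1/4$, which also settles $r<5$.

For $r\ge5$, put $n=\lfloor(r+1)/6\rfloor\ge(r+1)/12$ and use the scheme with $m=3n$. Divide each group into $n$ disjoint joints and cut at the cheapest. Their prices $\delta_1,\dots,\delta_n$ are i.i.d.

Outside the joints, our pieces are no longer than those of an optimal spanning route. Inside a joint, the optimal route has non-negative excess and ours has excess at most the price. There are $qk/(3n)+o(k)$ groups, so
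$$\Delta_r\le\frac q{3n}\,\mathbb E\Big[\min_{j\le n}\delta_j\Big].$$

For $0\le y\le1$, a joint has price at most $y$ if its outer aisles have type $\mathsf T$ and its middle aisle has $1-y\le2A_i\le1$. By concavity in $y$,
$$\mathbb P(\delta_1\le y)\ge\frac{p^2}{q^3}\big(e^{-\lambda/2}-e^{-\lambda(1+y)/2}\big)\ge\frac{p^2u}{q^3}\,y.$$
Thus $\mathbb P(\delta_1\le y)\ge p^2uy/(4q^3)$ on $[0,4]$. As $\delta_1\le4$, integrating the tail gives $\mathbb E[\min_j\delta_j]\le4q^3/(np^2u)$.

We also have $q^2\le8p$. Both sides vanish at $x=\lambda/2=0$, and their derivatives in $x$ satisfy $4(1-e^{-2x})e^{-2x}\le8xe^{-x}$. Therefore
$$\Delta_r\le\frac{4q^4}{3n^2p^2u}\le\frac{256}{3n^2u}\le\frac{12288}{u(r+1)^2}.$$
The last inequality of the proposition holds because a minimum is at most the geometric mean. ∎

**Proof of Lemma 5.8.** Make both links of the split aisle odd, and serve it by omitting its largest gap. Traverse the inner firm aisles once. Moving away from the split aisle, let the links between these aisles alternate between $(2,0)$ and $(1,1)$. None of this creates excess. Each free aisle and its two neighbours form a joint of price at most $d/4$. Lemmas 4.2 and 4.3 now give the first claim.

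For the second claim, an irregular firm or split aisle has excess at least $d$ by Lemma 4.1. If the split aisle is regular and the link before it is even, then both its links are even. It forms a stretch with $Y=1$, so Lemma 4.4 gives excess at least $2w\ge d$. ∎

**Proof of Proposition 5.9.**

*Lower bounds.* Let $h\ge\max\{r,4\}$ be even. Divide the aisles into blocks consisting of four quarters of $h$ aisles. Call a block *good* if all its aisles are firm except for

- one free aisle in the first quarter, not in its first position;
- one split aisle in the third quarter;
- one free aisle in the fourth quarter, in neither its first nor its last position.

A good block contains a trap. With the obvious notation for the probabilities of the three kinds of aisle, a block is good with probability
$$h(h-1)(h-2)\,p_{\rm free}^2\,p_{\rm split}\,p_{\rm firm}^{4h-3}\ge\tfrac14h^3p_{\rm free}^2\,p_{\rm split}\,p_{\rm firm}^{4h}.$$

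Take a horizon-$r$ heuristic. Condition on the block being good and on all items up to the end of its second quarter. These items cover the window of the first free aisle, so the parity of the link after that aisle is fixed. The position of the split aisle is still uniform on the third quarter.

Since $h$ is even, with probability $1/2$ this position is such that traversing all intermediate firm aisles once makes the link before the split aisle even. In that case the trap has excess at least $d$ whatever the heuristic does later, by Lemma 5.8. The same lemma then shortens the route by at least $d/2$, without changes outside the trap. Different blocks have disjoint traps, so these savings add up. Hence
$$\Delta_r(\lambda,w)\ge\frac{d\,h^2}{64}\,p_{\rm free}^2\,p_{\rm split}\,p_{\rm firm}^{4h}.\tag{13}$$

For (a), take $d=\min\{1/4,2w\}$ and the smallest admissible $h$. The three probabilities are positive constants, so (13) is at least $e^{-C'(r+1)}$.

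For (b), take $d=1/\lambda$ and let $h$ be the smallest even integer that is at least $e^{\lambda/2}/\lambda$. Both choices are admissible for large $\lambda$. Put $x=(1+d)/2$. An end gap exceeds $x$ with probability $2e^{-\lambda x}-e^{-\lambda}$. Together with (9), this gives, for large $\lambda$ and absolute positive constants $c_1,C_1$,
$$p_{\rm split}=(\lambda(1-x)-1)e^{-\lambda x}+e^{-\lambda}\ge c_1\lambda e^{-\lambda/2},$$
$$p_{\rm free}=(1-e^{-1/8})e^{-\lambda/2},\qquad 1-p_{\rm firm}\le C_1\lambda e^{-\lambda/2}.$$
Thus $p_{\rm firm}^{4h}$ is bounded away from zero, and (13) is at least $c_0\lambda^{-2}e^{-\lambda/2}$.

*Upper bound in (a).* Take $d=\min\{1/4,2w\}$ and $n=\lfloor(r+1)/14\rfloor$. Since $\Delta_r\le1/4$, we may assume $n\ge1$. Use the cutting scheme with $m=7n$, and divide each group into $n$ sets of seven successive non-empty aisles. Independently, each set forms a trap with some probability $\eta>0$ that does not depend on $r$.

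If one of these sets is a trap, cut at the firm aisle just before the split aisle of the first such trap. Require the link before this cut to be even and the link after it to be odd. If none is a trap, cut at the first aisle of the group and require nothing. Choose shortest pieces subject to these requirements, which does not affect the horizon.

By Lemma 5.8, an optimal spanning route has excess at most $d/2$ in every trap, and hence meets all the requirements. Our pieces are therefore no longer than its pieces. Cuts in traps are traversed once by both routes, and every other cut costs at most 2. So $\Delta_r\le2(1-\eta)^n$. ∎

**Proof of Theorem 5.6.** By Lemma 4.5, $\bar\Delta_r(w)=\Delta_r(\lambda,w)$. Combine (8), Proposition 5.7 and Proposition 5.9(a). ∎

### B.4 Section 5.4: Geometric and negative binomial order sizes

**Proof of Theorem 5.10.**

*Upper bound.* We average Proposition 5.7, which is uniform in $w$, over $\Lambda$.

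For $\lambda\le1$, $u$ is within absolute constant factors of $\lambda$. The event $\{\Lambda\le1/r\}$ therefore contributes $O(r^{-2})$. For $1/r\le x\le1$, the event $\{x/2<\Lambda\le x\}$ contributes $O(x)\cdot O(x^{-1}r^{-2})$. Summing over dyadic $x$, the event $\{\Lambda\le1\}$ contributes $O(r^{-2}\log r)$.

For $\lambda>1$, $u$ is within absolute constant factors of $e^{-\lambda/2}$. For any $\theta'\in(0,\theta)$, the event $\{\Lambda>1\}$ thus contributes at most a constant times
$$\sum_{j\ge1}e^{-\theta'j}\min\{e^{-j/2},\,r^{-2}e^{j/2}\}=O\big(r^{-\min(2,\,1+2\theta')}\log r\big),$$
as one sees by splitting the sum at $j=2\log r$. Let $\theta'\uparrow\theta$.

*Lower bound.* Fix $w>0$ and $\varepsilon>0$. The event
$$(2+\varepsilon)\log r<\Lambda\le(2+2\varepsilon)\log r$$
has probability $r^{-(2+\varepsilon)\theta+o(1)}$. For large $r$, Proposition 5.9(b) applies throughout this event and gives $\Delta_r(\Lambda,w)\ge r^{-1-\varepsilon+o(1)}$. Since $\varepsilon$ is arbitrary, $\bar\Delta_r(w)\ge r^{-1-2\theta+o(1)}$.

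For $\theta\le1/2$ this matches the upper bound, both for fixed $w$ and for the supremum. For $\theta>1/2$, the matching lower bound on the supremum is (8). ∎
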